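# Stability of time-delay reset systems without time regularization: an exact Lyapunov–Krasovskii theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-delay reset systems with Zeno-free solutions that admit a Lyapunov–Krasovskii functional which decreases along the flow, at a rate depending on the present state, and does not increase at resets. Contrary to a proposition of Baños and Davó, these conditions alone do not imply asymptotic stability. We determine when they do, for base systems that satisfy a mild boundedness condition. A bound on the reset map, and an optional bound on the number of nearly simultaneous resets, define a set $\Lambda$ of critical amplitudes. The conditions imply uniform asymptotic stability for all systems obeying these bounds if and only if $0$ is isolated in $\Lambda$. Necessity is proved in the class of systems whose reset set may depend on time and on the history. For linear reset maps with a time-varying delay we obtain an exact spectral criterion in the same class. For $x^+=Ax$ it says that the eigenvalues of $A$ on the unit circle are semisimple.

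## 1. Introduction

Reset control goes back to Clegg's integrator [2]. It is of particular interest for plants with delays, where linear compensation is severely limited [3]. Stability of the resulting closed loops is usually certified by a Lyapunov–Krasovskii functional that does not increase at resets [3, 4].

Baños and Davó [1, Proposition 3.1] formulated this method for nonlinear, time-varying base systems and reset maps that depend on the history. They assume a locally Lipschitz base system, Zeno-free reset instants, and

$$u(|\psi(0)|)\le V(t,\psi)\le v(\|\psi\|),\qquad \dot V\le -w(|x(t)|),\qquad \Delta V\le 0 .$$

They conclude uniform asymptotic stability. Their proof follows the classical one [5] and needs reset-free intervals of fixed length on which the solution is large. Time regularization, that is, a minimum dwell time, provides such intervals. Zeno-freeness does not. A solution can survive as a sequence of ever narrower spikes, each created and removed by resets.

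The closest other result is due to Liu and Teel [6, Theorem 2], for hybrid systems with memory. It needs no dwell time, but it requires strict decrease at every jump away from the target set. In that framework there are also invariance principles [7], a Matrosov theorem [8], and relaxed conditions based on persistent flows or average dwell time [9]. Non-increase at jumps is used in [10]. These works measure memory in hybrid time, and our negative results are not claimed for their setting. Delayed impulses at prescribed instants are treated in [11]. Recent results on pointwise dissipation without jumps are given in [12, 13].

The main result of this work is an exact description of when the inequalities above imply asymptotic stability, for Zeno-free solutions and base systems satisfying the boundedness condition (A1) below. We define a set $\Lambda$ from the reset data alone. Proposition 3.1 shows that the asymptotic amplitude of every solution starting near zero lies in $\Lambda$, and that uniform asymptotic stability holds if $0$ is isolated in $\Lambda$. This contains the dwell-time case and the counterpart of the Liu–Teel theorem for our model. It also covers expanding resets that are arbitrarily frequent and dissipate nothing. Proposition 3.4 shows that every value in $\Lambda$ is attained by some system with the same reset data and a history-dependent reset set. To our knowledge, no necessary and sufficient condition of this kind was available.

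Section 2 sets out the model, and Section 3 proves the theorem and its converse. Section 4 gives explicit criteria, including a complete classification of linear reset maps with one time-varying delay. It also gives a scalar counterexample to the proposition in [1], with a fixed reset set and a continuously differentiable functional. Section 5 concludes.

*Notation:* $\mathbb R^+=[0,\infty)$, and $|\cdot|$ is any fixed norm on $\mathbb R^n$. For $h>0$, $\mathcal{PC}$ is the space of bounded functions $[-h,0]\to\mathbb R^n$ with finitely many discontinuities, with $\|\psi\|=\sup_\theta|\psi(\theta)|$. We write $x_t(\theta)=x(t+\theta)$. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\mathbb R^+\to\mathbb R^+$ that vanish at $0$.

## 2. Preliminaries

We consider the reset system

$$\begin{cases}\dot x(t)=f(t,x_t), & (t,x_t)\notin\mathcal D,\\ x(t^+)=I(t,x_t), & (t,x_t)\in\mathcal D,\\ x_{t_0}=\phi\in\mathcal{PC},\end{cases}\tag{1}$$

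where $t_0\ge0$, $f(t,0)=I(t,0)=0$, and $\mathcal D\subset\mathbb R^+\times\mathcal{PC}$ is the reset set. The model of [1] is the case $\mathcal D=\{(t,\psi):\psi(0)\in\mathcal M\}$ with $\mathcal M\subset\mathbb R^n$.

A solution is a function $x:[t_0-h,\infty)\to\mathbb R^n$ with $x_{t_0}=\phi$, together with a set $\mathbb T\subset(t_0,\infty)$ without finite accumulation points, such that

$$x(t)=\phi(0)+\int_{t_0}^t f(\sigma,x_\sigma)\,d\sigma+\sum_{\sigma\in\mathbb T,\ \sigma<t}\big(I(\sigma,x_\sigma)-x(\sigma)\big),\qquad t\ge t_0 .$$

Thus $x$ is left-continuous after $t_0$. The set $\mathbb T$ of reset instants consists of all $t>t_0$ with $(t,x_t)\in\mathcal D$. In the sufficiency results, a rule such as time regularization may discard some of these instants. As in [1], solutions are assumed to exist for all future time.

We use the usual notions of uniform and global uniform asymptotic stability [1, 5]. Global exponential stability means that $|x(t)|\le Ce^{-\lambda(t-t_0)}\|\phi\|$ for all solutions, with fixed $C,\lambda>0$.

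The system is described by three assumptions.

**(A1)** For each $R>0$ there is a locally integrable $m_R$ such that $|f(t,\psi)|\le m_R(t)$ for $\|\psi\|\le R$, and $\omega_R(\tau):=\sup_t\int_t^{t+\tau}m_R\to0$ as $\tau\to0$.

**(A2)** $I(t,\psi)\in G(\psi(0),\|\psi\|)$ for $(t,\psi)\in\mathcal D$, where the sets $G(\xi,r)\subset\mathbb R^n$ are nondecreasing in $r$.

**(A3)** There is $\Delta>0$ such that every solution has at most $N\in\{1,2,\dots,\infty\}$ resets in any interval of length $\Delta$.

The Lipschitz assumption of [1] gives (A1) with constant $m_R$. The other two assumptions record what is known about the resets. They can always be met, since $G=\mathbb R^n$ and $N=\infty$ are allowed. Time regularization gives $N=1$, and an average dwell time gives $N<\infty$.

Let $u,v\in\mathcal K$, and let $w:\mathbb R^+\to\mathbb R^+$ be continuous and positive on $(0,\infty)$. Let $d:\mathbb R^n\to\mathbb R^+$ be arbitrary. Let $p\ge0$ be locally integrable, with $\pi(\tau):=\inf_t\int_t^{t+\tau}p>0$ for every $\tau>0$. The dissipation of a solution is

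$$\mathcal E(s,t)=\int_s^t p(\sigma)w(|x(\sigma)|)\,d\sigma+\sum_{\sigma\in\mathbb T\cap[s,t)}d(x(\sigma)).$$

Let $\Omega=\{\psi:\|\psi\|<\gamma\}$ with $0<\gamma\le\infty$. We call $V:\mathbb R^+\times\mathcal{PC}\to\mathbb R^+$ a *Krasovskii functional* if

$$u(|\psi(0)|)\le V(t,\psi)\le v(\|\psi\|)\qquad\text{for }\psi\in\Omega,\tag{2}$$

and, along every solution,

$$V(t,x_t)+\mathcal E(s,t)\le V(s,x_s)\qquad\text{if }x_\sigma\in\Omega\text{ for all }\sigma\in[s,t],\tag{3}$$

$$u(|x(t^+)|)\le V(t,x_t)\qquad\text{if }t\in\mathbb T\text{ and }x_t\in\Omega .\tag{4}$$

For $p=1$ and $d=0$, (3) is the integrated form of the flow and reset conditions of [1]. Inequality (4) follows from (2) and (3) unless the reset leaves $\Omega$. It is also used in the proof in [1].

We now define the critical amplitudes. A *circuit* is a finite sequence of vertices $\xi_0=0,\xi_1,\dots,\xi_m=0$ in $\mathbb R^n$, in which each step $\xi_{i-1}\to\xi_i$ is labelled *drift* or *reset*. We put

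$$\text{height}=\max_i|\xi_i|,\qquad \text{length}=\sum_{\text{drift}}|\xi_i-\xi_{i-1}|,\qquad \text{cost}=\text{length}+\sum_{\text{reset}}d(\xi_{i-1}).$$

A circuit is *$r$-admissible* if it has at most $N$ reset steps and each of them satisfies $\xi_i\in G(\xi_{i-1},r)$.

**Definition 2.1.** A number $r\ge0$ is *critical* if, for every $\varepsilon>0$, there is an $(r+\varepsilon)$-admissible circuit with cost at most $\varepsilon$ and height in $[r-\varepsilon,r+\varepsilon]$. The set of critical numbers is $\Lambda=\Lambda(G,N,d)$.

The trivial circuit shows that $0\in\Lambda$. Circuits of small length adapt Easton's strong chains [14], in which the sum of the errors is small, to maps with memory.

## 3. Main Result

The first result is the stability theorem. Its proof is an annulus argument, in the tradition of [5, 15], in which the annulus may also be crossed by resets.

**Proposition 3.1.** Assume (A1)–(A3), and let (1) have a Krasovskii functional. Let $0<\delta\le R<\gamma$ satisfy $v(\delta)<u(R)$.

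(i) If $\|x_s\|\le\delta$ for some $s\ge t_0$, then $|x(t)|\le R$ for all $t\ge s$. In particular, the zero solution is uniformly stable.

(ii) Every such solution satisfies $\limsup_{t\to\infty}|x(t)|\in\Lambda$.

(iii) If $0$ is isolated in $\Lambda$, the zero solution is uniformly asymptotically stable. If $\Lambda=\{0\}$, $\gamma=\infty$ and $u$ is unbounded, it is globally uniformly asymptotically stable.

(iv) Suppose that $\Lambda=\{0\}$, $\gamma=\infty$, $|f(t,\psi)|\le L\|\psi\|$, and $u,v,w$ are positive multiples of $s^q$ for some $q>0$. Suppose also that $G(\lambda\xi,\lambda r)=\lambda G(\xi,r)$ and $d(\lambda\xi)=\lambda^qd(\xi)$ for $\lambda>0$. Then the zero solution is globally exponentially stable.

**Proof.** *(Uniform stability)* Suppose that $t^*=\sup\{t\ge s:|x|\le R\text{ on }[s,t]\}$ is finite. By left-continuity, $|x|\le R$ on $[s-h,t^*]$. Hence (2) and (3) give $V(t^*,x_{t^*})\le v(\delta)<u(R)$. By (2) or (4), the right limit of $|x|$ at $t^*$ is less than $R$. This contradicts the definition of $t^*$. So (i) holds, and (3) gives

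$$\mathcal E(s,t)\le v(\delta)\qquad\text{for all }t\ge s.\tag{5}$$

*(Extraction of a circuit)* We show that for each $\varepsilon>0$ there is $\eta>0$, independent of the solution, with the following property.

> (∗) Let $t\ge t_0+h$, $|x|\le r\le R$ on $[t-2h,t+h]$, and $\mathcal E(t-h,t+h)<\eta$. Then there is an $r$-admissible circuit with cost at most $\varepsilon$ and height in $[\,|x(t)|,r\,]$.

Choose $0<\tau\le\min\{h,\Delta/2\}$ with $\omega_R(2\tau)\le\varepsilon/4$, and put

$$\eta=\min\Big\{\frac\varepsilon4,\ \pi(\tau)\min_{[\varepsilon/4,\,R+\varepsilon]}w\Big\}.$$

Each of the intervals $[t-\tau,t]$ and $[t,t+\tau]$ contains a point at which $|x|<\varepsilon/4$. Otherwise the dissipation on that interval would be at least $\eta$. Call these points $a$ and $b$.

List in chronological order $x(a)$, $x(t)$, $x(b)$, and the values $x(\sigma),x(\sigma^+)$ for $\sigma\in\mathbb T\cap[a,b)$. Add $0$ at both ends. Label the steps $x(\sigma)\to x(\sigma^+)$ as resets and the others as drifts.

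This circuit is $r$-admissible by (A2) and (A3), and its height lies in $[\,|x(t)|,r\,]$. Its cost is at most $|x(a)|+|x(b)|+\omega_R(2\tau)+\eta\le\varepsilon$. This proves (∗).

*(Asymptotic amplitude)* Let $r=\limsup|x(t)|$ and $\varepsilon>0$. For all large $t$ we have $|x|\le\min\{R,r+\varepsilon\}$ on $[t-2h,\infty)$, and (5) gives $\mathcal E(t-h,t+h)<\eta$. Apply (∗) at such a $t$ with $|x(t)|\ge r-\varepsilon$. This gives the circuit required by Definition 2.1, so $r\in\Lambda$.

*(Uniform asymptotic stability)* Take $R$ with $\Lambda\cap(0,R]=\varnothing$, and a corresponding $\delta$. Given $\beta\in(0,R]$, choose $\alpha\in(0,\beta]$ with $v(\alpha)<u(\beta)$.

There is $\varepsilon\in(0,\alpha]$ such that, for every $r\in[\alpha,R]$, no $r$-admissible circuit of cost at most $\varepsilon$ has height in $[r-\varepsilon,r]$. Otherwise there would be such circuits for sequences $\varepsilon_i\to0$ and $r_i\to r\in[\alpha,R]$. By monotonicity of $G$, the limit $r$ would be critical.

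Take $\eta$ from (∗). Let $k$ be the least integer with $R-k\varepsilon<\alpha$, and put

$$\ell=(3k+1)h,\qquad T=\big(\lfloor v(\delta)/\eta\rfloor+1\big)\ell .$$

Let $\|x_s\|\le\delta$. By (5), some interval $[s',s'+\ell]\subset[s,s+T]$ has $\mathcal E(s',s'+\ell)<\eta$. We claim that

$$|x|\le R-i\varepsilon\quad\text{on }[s'+2ih,\ s'+\ell-ih],\qquad i=0,\dots,k .$$

For $i=0$ this is (i). Suppose it holds for some $i<k$, and let $t$ belong to the interval with index $i+1$. Then (∗) applies with $r=R-i\varepsilon\in[\alpha,R]$. By the choice of $\varepsilon$, we get $|x(t)|<r-\varepsilon$. This proves the claim.

The interval with index $k$ has length $h$. Thus $\|x_{s''}\|\le\alpha$ for some $s''\le s+T$. Part (i), applied to $(\alpha,\beta)$, gives $|x(t)|\le\beta$ for $t\ge s+T$. Since $T$ does not depend on $s$ or on the solution, the zero solution is uniformly asymptotically stable. Under the global hypotheses, every $\delta>0$ has a suitable $R$.

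*(Exponential stability)* For $\lambda>0$, the function $x/\lambda$ solves a rescaled system with functional $\lambda^{-q}V(t,\lambda\psi)$. This system has the same data $u,v,w,p,d,G,N,\Delta$ and $m_R=LR$. The numbers $R$ and $T$ obtained for $\delta=1$ and $\beta=1/2$ depend only on these data and on $h$. Consequently, for all $t\ge s\ge t_0$,

$$|x(t)|\le R\|x_s\|,\qquad \|x_{s+T+h}\|\le\tfrac12\|x_s\| .$$

Iterating proves (iv). $\square$

For the converse we use a functional of Razumikhin type. Put $\bar h=h/3$ and $c=\min\{1,1/(2h)\}$. Let $\kappa$ be continuous, equal to $0$ on $(-\infty,-h]$, equal to $1$ on $[-2\bar h,0]$, and affine in between. Define

$$W(\psi)=\sup_{-h\le\theta\le0}\Big(\kappa(\theta)|\psi(\theta)|-c\int_\theta^0|\psi|\Big).$$

Then $W$ is globally Lipschitz and $|\psi(0)|\le W(\psi)\le\|\psi\|$.

**Lemma 3.2.** Let $x$ be a solution with locally bounded derivative between resets, and let $|x(t^+)|\le W(x_t)$ at every reset. Then $t\mapsto W(x_t)$ is locally Lipschitz, and almost everywhere

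$$\frac{d}{dt}W(x_t)\le|\dot x(t)+x(t)|-c|x(t)| .$$

**Proof.** Put $U(t)=c\int_{t_0-h}^t|x|$. Since $U$ is nondecreasing,

$$Y(t):=W(x_t)+U(t)=\sup_{t_0-h\le s\le t}\big(\kappa(s-t)|x(s)|+U(s)\big).$$

Let $t<t'$, with no reset in $(t,t')$. The terms of $Y(t')$ with $s\le t$ are at most $Y(t)$, because $\kappa$ is nondecreasing. Next, $\frac d{dt}|x|\le|\dot x+x|-|x|$ almost everywhere, and $c\le1$. So the terms with $s>t$ are at most

$$|x(t^+)|+U(t)+\int_t^{t'}|\dot x+x| .$$

Hence $Y(t')\le Y(t)+\int_t^{t'}|\dot x+x|$. By addition over consecutive intervals, this holds for all $t<t'$.

The Lipschitz bound on $\kappa$ gives $Y(t')\ge Y(t)-\bar h^{-1}(t'-t)\sup_{s\le t}|x(s)|$. The two estimates prove the lemma. $\square$

A *train of amplitude $r>0$* is a sequence of circuits $(C_k)_{k\ge1}$ in which $C_k$ has length at most $2^{-k}r$ and height within $2^{-k}r$ of $r$. We turn a train into a curve $z$ as follows.

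At a highest vertex of $C_k$, insert a radial drift out to norm $(1+2^{-k})r$ and back. The new circuit has height $(1+2^{-k})r$ and length at most $5\cdot2^{-k}r$. Let $z$ run through it during

$$J_k=[\,k\bar h,\ (k+2^{-k})\bar h\,].$$

Drift steps are traversed along straight segments at speed $6r/\bar h$. Reset steps are instantaneous, and $z$ is left-continuous. The time left over is used to rest for a positive time at each vertex. Outside $J=\bigcup_kJ_k$ put $z=0$. Then $|z|\le2r$ and $\limsup_{t\to\infty}|z(t)|=r$.

Let $k\ge2$ and $t\in[k\bar h,(k+1)\bar h]$. The peak of $z$ in $J_{k-1}$ has norm $(1+2^{1-k})r$ and occurs at most $2\bar h$ before $t$. The integral of $|z|$ from that instant to $t$ is at most $2r\bar h(2^{1-k}+2^{-k})=2h\,2^{-k}r$. Therefore

$$(1+2^{-k})r\le W(z_t)\le2r .\tag{6}$$

**Lemma 3.3.** Let $z^1,z^2,\dots$ be finitely or infinitely many such curves, with amplitudes satisfying $r_{j+1}\le r_j/8$. Let $\mathbb T^j$ be the set of instants of the reset steps of $z^j$ after time $2\bar h$. Put

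$$\mathcal D=\{(t,z^j_t):t\in\mathbb T^j,\ j\ge1\},\qquad I(t,z^j_t)=z^j(t^+).$$

There is a map $f$, globally Lipschitz in $\psi$ uniformly in $t$ and with $f(t,0)=0$, such that:

(a) every initial condition has a unique solution, which either has no reset or agrees with some $z^j$ from its first reset on;

(b) each $z^j$ is a solution with $t_0=2\bar h$;

(c) there is a Krasovskii functional $V\ge W$, continuous along solutions, with $\gamma=\infty$, $p=1$, $d=0$ and linear $u,v,w$.

**Proof.** Let $\zeta$ be the continuous function that equals $1$ on $[1,2]$, vanishes outside $(1/2,4)$, and is affine on the two remaining intervals. Define

$$f(t,\psi)=-\psi(0)+\sum_j\zeta\big(W(\psi)/r_j\big)\big(\dot z^j(t)+z^j(t)\big),$$

with $\dot z^j=0$ where the derivative does not exist.

The intervals $(r_j/2,4r_j)$ are disjoint. Also $|\dot z^j+z^j|\le r_j\mu$, where $\mu=(2+6/\bar h)\mathbf 1_J$ is bounded and integrable. Since $\zeta$ is Lipschitz and $\zeta(s)\le s$, the map $f$ is globally Lipschitz in $\psi$, and

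$$|f(t,\psi)+\psi(0)|\le\mu(t)W(\psi).\tag{7}$$

In particular, the base system has unique global solutions.

By (6), $W(z^j_t)\in[r_j,2r_j]$ for $t\ge2\bar h$. So $I$ is well defined on $\mathcal D$, we have $f(t,z^j_t)=\dot z^j(t)$, and $z^j$ meets $\mathcal D$ exactly at the instants $\mathbb T^j$. This proves (b).

Suppose that a solution $x$ of the base system satisfies $x_t=z^j_t$ for some $t\in J_k$, $k\ge2$. Then $\sup_{J_{k-1}}|x|=(1+2^{1-k})r_j$, which determines $j$. Hence $x$ meets $\mathcal D$ only finitely often in each $J_k$. If it meets $\mathcal D$ after $t_0$, there is therefore a first such instant. From then on the solution of (1) equals $z^j$, by uniqueness. This proves (a).

By (6), $|I|\le W$ on $\mathcal D$. Put $V(t,\psi)=\exp\big(\int_t^\infty\mu\big)W(\psi)$. Lemma 3.2 and (7) show that $V(t,x_t)$ is locally Lipschitz, with derivative at most $-c|x(t)|$ almost everywhere. This proves (c). $\square$

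**Proposition 3.4.** Fix $G$, $N$ and $d$. Consider the systems (1) that satisfy (A2) and (A3), have a globally Lipschitz $f$ and unique solutions, and have a Krasovskii functional with this $d$, with $\gamma=\infty$, $p=1$ and linear $u,v,w$.

(i) The values of $\limsup_{t\to\infty}|x(t)|$, over all these systems and all their solutions, form exactly the set $\Lambda$.

(ii) All these systems are uniformly asymptotically stable if and only if $0$ is isolated in $\Lambda$. If $0$ is not isolated, the zero solution of one of them is not even attractive.

(iii) All these systems are globally uniformly asymptotically stable if and only if $\Lambda=\{0\}$.

**Proof.** Proposition 3.1 gives one direction of each statement. The value $0$ in (i) is attained by $\dot x=-x$ with $\mathcal D=\varnothing$.

Let $r_j\in\Lambda\setminus\{0\}$ be a finite or infinite sequence with $r_{j+1}\le r_j/8$. Choose $C^j_k$ from Definition 2.1 with $r=r_j$ and $\varepsilon=2^{-j-k}r_j$. For each $j$ these circuits form a train. Apply Lemma 3.3, with $I=0$ outside $\mathcal D$.

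The circuit $C^j_k$ is $(1+2^{-k})r_j$-admissible. By (6), $\|z^j_t\|\ge(1+2^{-k})r_j$ for $t\in J_k$, $k\ge2$. Hence (A2) holds. Each solution has at most $N$ resets in each $J_k$, so (A3) holds with $\Delta=\bar h/4$.

To account for $d$, multiply $V$ by

$$g(t)=1+\sum_j\ \sum_{\sigma\in\mathbb T^j,\ \sigma\ge t}d(z^j(\sigma))/r_j .$$

This function is nonincreasing, with values in $[1,2]$. Thus $gV$ retains the flow inequality. At a reset $\sigma\in\mathbb T^j$ of a solution, $V$ is continuous and at least $r_j$. So $gV$ drops by at least $d(x(\sigma))$, and (3) holds with the given $d$.

A single amplitude $r_1$ proves (i) and (iii). If $0$ is not isolated in $\Lambda$, take an infinite sequence. The curves $z^j$ are then solutions of one system, their initial conditions tend to $0$, and none of them converges to $0$. $\square$

## 4. Application cases

We now make the condition on $\Lambda$ explicit for the usual reset maps. We then show that some additional condition is needed even in the model of [1].

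### 4.1. Reset systems with a norm bound on the reset map

**Proposition 4.1.** We have $\Lambda=\{0\}$ in each of the following cases:

(a) $N=1$;

(b) $d(\xi)\ge\alpha(|\xi|)$, where $\alpha$ is continuous and positive on $(0,\infty)$;

(c) $|y|\le\max\{|\xi|,\alpha(r)\}$ for $y\in G(\xi,r)$, where $\alpha\in\mathcal K$ and $\alpha(r)<r$ for $r>0$;

(d) $N<\infty$ and $|y|\le\alpha(|\xi|)$ for $y\in G(\xi,r)$, where $\alpha\in\mathcal K$.

Moreover, let $d=0$, $2\le N<\infty$ and $G(\xi,r)=\{y:|y|\le a|\xi|+br\}$, with $a,b\ge0$. Then $\Lambda=\{0\}$ if

$$\vartheta:=b(1+a+\dots+a^{N-2})<1,$$

and $\Lambda=\mathbb R^+$ otherwise.

**Proof.** Suppose that $r>0$ is critical. Take a circuit from Definition 2.1 with $\varepsilon<r/2$, and let $H\ge r-\varepsilon$ be its height. Fix a highest vertex. Drift steps alone cannot lead from it to $0$, so some reset step follows it. The first such step starts at a point whose norm is within $2\varepsilon$ of $r$.

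In case (a), no reset precedes the highest vertex, so $H\le\varepsilon$. In case (b), the cost is at least the minimum of $\alpha$ on $[r-2\varepsilon,r+2\varepsilon]$. In case (c), induction along the circuit gives $H\le\alpha(r+\varepsilon)+\varepsilon$. In case (d), $H$ is at most the $N$th iterate of $s\mapsto\max\{s,\alpha(s)\}+\varepsilon$ evaluated at $\varepsilon$. Each case gives a contradiction as $\varepsilon\to0$.

For the last statement, at most $N-1$ resets precede the highest vertex. Hence

$$H\le\vartheta(r+\varepsilon)+\varepsilon\max\{1,a\}^{N-1},$$

which forces $\vartheta\ge1$.

Conversely, let $\vartheta\ge1$, $r>0$ and $|e|=1$. Starting from $0$, apply the reset $\xi\mapsto a\xi+(br/\vartheta)e$ exactly $N-1$ times, and then reset to $0$. This circuit is $r$-admissible, with cost $0$ and height $r$. $\square$

Case (a) justifies the use of the proposition of [1] under time regularization, as in the applications given there. Case (b) is the counterpart of [6, Theorem 2] for system (1). Case (c), with the Euclidean norm, covers the classical resets that set some coordinates to zero. These need no time regularization, provided that the solutions are Zeno-free.

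### 4.2. Reset systems with a linear reset map

Let $A,B\in\mathbb R^{n\times n}$, and consider

$$x(t^+)=Ax(t)+Bx(t-\tau(t)),\qquad \tau:\mathbb R^+\to[0,h].\tag{8}$$

In this subsection $N=\infty$ and $d=0$. Let $P_-,P_0,P_+$ be the spectral projections of $A$ for the eigenvalues inside, on and outside the unit circle. The Green's function of $A$ is

$$\Gamma_k=A^k(P_-+P_0)\quad(k\ge0),\qquad \Gamma_k=-A^kP_+\quad(k<0),$$

where negative powers are taken on the range of $P_+$. The matrices $\Gamma_k$ commute with $A$. The difference $\Gamma_k-A\Gamma_{k-1}$ is the identity for $k=0$ and vanishes otherwise.

If $P_0B=0$, the matrices $M_k=\Gamma_kB$ are absolutely summable. In that case put

$$S_m=\sum_{k_1,\dots,k_m\in\mathbb Z}\|M_{k_1}\cdots M_{k_m}\|,\qquad \rho=\lim_{m\to\infty}S_m^{1/m}=\inf_m S_m^{1/m}.$$

The limit exists by submultiplicativity. The number $\rho$ is the $1$-radius of the family $(M_k)$. Its relation to adapted norms and Minkowski sums, used below, is known from Protasov's work on finite families [16].

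**Proposition 4.2.** The following statements are equivalent.

(a) Every system (1) that satisfies (A1), has a reset map of the form (8), and has a Krasovskii functional is uniformly asymptotically stable.

(b) The eigenvalues of $A$ on the unit circle are semisimple, $P_0B=0$, and $\rho<1$.

If (b) holds, then $\Lambda=\{0\}$ for a suitable norm and a homogeneous $G$. Thus the global and exponential conclusions of Proposition 3.1 also hold under their remaining hypotheses.

**Proof.** *(Sufficiency)* Take $\vartheta\in(\rho,1)$, and let $|\cdot|$ be the norm dual to

$$|\zeta|_*=\sum_{m\ge0}\vartheta^{-m}\sum_{k_1,\dots,k_m}\big|(M_{k_1}\cdots M_{k_m})^\top\zeta\big|_2 .$$

Here $|\cdot|_2$ is the Euclidean norm, and the term with $m=0$ is $|\zeta|_2$. Shifting the index $m$ gives $\sum_k|M_k^\top\zeta|_*\le\vartheta|\zeta|_*$. By duality,

$$\Big|\sum_kM_ky_k\Big|\le\vartheta\sup_k|y_k| .\tag{9}$$

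A change of norm preserves (A1) and (2)–(4), after adjusting $u,v,w,\gamma$. Assumption (A2) holds with $G(\xi,r)=\{A\xi+By:|y|\le r\}$.

Take an $r$-admissible circuit of length at most $\varepsilon$. Let $b_1,\dots,b_l$ be the end points of its reset steps, and put $b_i=0$ for all other $i\in\mathbb Z$. Then

$$b_i-Ab_{i-1}=By_i+Ae_i,\qquad |y_i|\le r,\qquad \sum_i|e_i|\le\varepsilon .$$

Here $e_i$ is the net drift just before the $i$th reset, $e_{l+1}=-b_l$ is the final net drift, and the remaining $e_i$ vanish.

Since $(b_i)$ has finite support, $b_i=\sum_k\Gamma_k(b_{i-k}-Ab_{i-k-1})$. Semisimplicity gives $C:=\sup_k\|\Gamma_kA\|<\infty$. By (9), $|b_i|\le\vartheta r+C\varepsilon$. So the height is at most $\vartheta r+(C+1)\varepsilon$. A critical $r$ therefore satisfies $r\le\vartheta r$, and $\Lambda=\{0\}$.

*(Necessity)* Consider circuits whose reset steps have the form $\xi\to A\xi+By$, and call $y$ the input of the step. It suffices to find a train in which, for $k\ge2$, every input of $C_k$ is a vertex of $C_{k-1}$ or an already visited vertex of $C_k$.

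Indeed, the associated curve $z$ then satisfies (8) at its resets after time $2\bar h$, for a suitable function $\tau$. Lemma 3.3, applied to $z^j=8^{1-j}z$, gives a system with reset map (8) whose zero solution is not attractive.

Call a circuit *self-fed* if each of its inputs is an already visited vertex. The input $0$ always qualifies. Suppose there are self-fed circuits of bounded length and arbitrarily large height. Dividing them by their heights and passing to a subsequence gives a suitable train of amplitude $1$. We now treat the three ways in which (b) can fail.

*Case 1: an eigenvalue $\lambda$ with $|\lambda|=1$ is not semisimple.* There are complex vectors with $Av_1=\lambda v_1$, $Av_2=\lambda(v_1+v_2)$ and $\operatorname{Re}v_1\ne0$. For $m\ge1$ put

$$\alpha_i=\max\{m-|i|,0\},\qquad \beta_i=\alpha_{i+1}-\alpha_i,\qquad \xi_i=\operatorname{Re}\big[\lambda^i(\alpha_iv_1+\beta_iv_2)\big].$$

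The sequence $(\xi_i)$ has finite support, and

$$\xi_{i+1}-A\xi_i=(\beta_{i+1}-\beta_i)\operatorname{Re}[\lambda^{i+1}v_2],\qquad \sum_i|\beta_{i+1}-\beta_i|=4 .$$

Alternate the resets $\xi_i\to A\xi_i$ with the drifts $A\xi_i\to\xi_{i+1}$. This gives self-fed circuits whose lengths are bounded independently of $m$. Their heights are at least $|\xi_0|=|\operatorname{Re}(mv_1-v_2)|$, which tends to infinity.

In the remaining cases, the eigenvalues on the unit circle are semisimple. For a finitely supported sequence $(y_i)$, the *response* $\xi_i=\sum_k\Gamma_kBy_{i-k}$ satisfies $\xi_i=A\xi_{i-1}+By_i$. It tends to $0$ as $i\to-\infty$, and $\xi_i-P_0\xi_i\to0$ as $i\to+\infty$. Its *truncation* is the circuit $0,\xi_{-l},\dots,\xi_l,0$, in which only the first and last steps are drifts. The length of this circuit is $|\xi_{-l}|+|\xi_l|$.

*Case 2: $P_0By\ne0$ for some $y$.* By semisimplicity and recurrence of rotations, $A^qP_0\to P_0$ along some sequence $q\to\infty$. Fix $m$. Put $y_{iq}=y$ for $1\le i\le m$ and $y_{iq}=-y$ for $m<i\le2m$, and let all other inputs vanish. Along the sequence of $q$,

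$$P_0\xi_{mq}\to mP_0By,\qquad \sup_{i\ge2mq}|P_0\xi_i|\to0 .$$

Choose $q$ large and then $l$ large. The truncation has length at most $1$, and height at least a fixed positive multiple of $m$. Prefixing the drifts $0\to y\to-y\to0$ makes it self-fed.

*Case 3: $P_0B=0$ and $\rho\ge1$.* Let $F_0$ consist of $0$, the standard basis vectors and their negatives. Define symmetric compact convex sets by

$$K_0=\operatorname{conv}F_0,\qquad K_m=\sum_kM_kK_{m-1}.$$

The support function of $K_m$ is $\zeta\mapsto\sum_{k_1,\dots,k_m}|(M_{k_1}\cdots M_{k_m})^\top\zeta|_\infty$. Sum it over the basis vectors and use $S_m\ge\rho^m\ge1$. This gives $\max_{\xi\in K_m}|\xi|\ge c_0$, with $c_0>0$ independent of $m$.

Put $\vartheta_m=(1+2^{-m})/2$. We construct finite sets $F_m\subset K_m$, containing $0$, such that $\operatorname{conv}F_m\supset\vartheta_mK_m$ and every point of $F_m$ is a finite sum $\sum_kM_ky_k$ with $y_k\in F_{m-1}$.

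Given $F_{m-1}$, let $Z\subset K_m$ be the set of all such sums. Convex hulls commute with finite Minkowski sums, so $\overline{\operatorname{conv}}\,Z\supset\vartheta_{m-1}K_m$. The compact set $\vartheta_mK_m$ therefore lies in the interior of $\operatorname{conv}Z$ relative to the span of $K_m$. Hence it lies in the convex hull of finitely many points of $Z$. These points, together with $0$, form $F_m$.

Let $C_0'$ be a circuit of drifts that visits $F_0$. For $m\ge1$, each point of $F_m$ lies on a response with inputs in $F_{m-1}$. Since $P_0B=0$, these responses tend to $0$ in both directions. Concatenating long truncations gives a circuit $C_m'$ that visits $F_m$, has inputs in $F_{m-1}$, and has length at most $2^{-m}$. Its height $H_m$ is at least $c_0/2$.

If $(H_m)$ is unbounded, the concatenations $C_0'C_1'\cdots C_m'$ are self-fed, with bounded lengths and unbounded heights. Otherwise let $r=\limsup H_m\in(0,\infty)$. Choose $1\le m_1<m_2<\cdots$ such that

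$$2^{1-m_k}\le2^{-k}r,\qquad \Big|\max_{m_k\le m<m_{k+1}}H_m-r\Big|\le2^{-k}r .$$

The concatenations $C_k=C'_{m_k}\cdots C'_{m_{k+1}-1}$ form a train with the required inputs. $\square$

**Example 4.1.** Condition (b) takes the following forms.

- For $B=0$, it says only that $A$ has no Jordan block of size greater than one on the unit circle. Eigenvalues outside the circle are allowed.
- For $A=\operatorname{diag}(\mathrm{Id},0)$, it says that the first block row of $B$ vanishes and the lower right block has spectral radius less than $1$. Indeed, $M_0=B$ and all other $M_k$ then vanish.
- For scalars $A=a$ and $B=b$, summing a geometric series gives the condition
$$b=0\qquad\text{or}\qquad |b|<\big|1-|a|\big| .$$

For instance, take $\dot x=-x$ and $x(t^+)=3x(t)+x(t-\tau(t))$. Let $\mathcal D$ be any subset of $\{|I|\le W\}$ for which solutions exist in the sense of Section 2. By Lemma 3.2, $W$ is a Krasovskii functional with linear $u,v,w$. The system is therefore globally exponentially stable. Here the reset map is expanding, no dwell time is imposed, and $W$ does not decrease at resets. By contrast, for $x(t^+)=x(t)+0.01\,x(t-\tau(t))$, a Krasovskii functional does not guarantee attractivity.

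### 4.3. A reset system with a fixed reset set

The systems of Lemma 3.3 have history-dependent reset sets. The next system belongs to the model of [1]. It satisfies every hypothesis of [1, Proposition 3.1], including continuous differentiability of $V$, but its zero solution is not attractive.

**Example 4.2.** Let $n=1$, $h=2$, $f(t,\psi)=-\psi(0)$ and $\mathcal M=\{e^j:j\in\mathbb Z\}$. For $k\ge0$ put $\delta_k=2^{-k-1}$, $a_k=k-\delta_k$, and

$$L_k=1-e^{-2k-2\delta_{k+1}}+e^{-2k-2}\in(0,1),\qquad \lambda_k=e^{2\delta_{k+1}}/L_k>1 .$$

Then $\sum_k(\lambda_k-1)<\infty$. Choose smooth nondecreasing functions $\chi_k,\varphi_k:\mathbb R\to[0,1]$, where $\chi_k$ rises from $0$ to $1$ on $[a_k,k-\delta_k/2]$ and $\varphi_k$ does so on $[k-\delta_k/2,k]$. Define

$$Q_k(t,\psi)=(1-\varphi_k(t))\psi(0)^2+\int_{-2}^0(\dot\varphi_k-2\varphi_k)(t+\theta)\,\psi(\theta)^2\,d\theta .$$

We have $Q_k\le\|\psi\|^2$, and $Q_k=\psi(0)^2$ for $t\le k-\delta_k/2$. For $t\ge k$, changing $\psi(0)$ does not change $Q_k$. For $t\le k+1$, differentiation along the flow gives

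$$\frac d{dt}Q_k(t,x_t)=-2x(t)^2 .\tag{10}$$

The reset map is

$$I(t,\psi)=\begin{cases}e^{-k-\delta_{k+1}}\psi(0), & t=k,\\ \sqrt{\lambda_k\max\{Q_k(t,\psi),0\}}, & t=a_{k+1},\\ 0, & \text{otherwise.}\end{cases}$$

Between resets, a solution meets $\mathcal M$ only at isolated instants. A reset at any instant other than $k$ or $a_{k+1}$ sends it to $0\notin\mathcal M$, where it stays. So the reset instants are well posed and Zeno-free for every initial condition.

*The functional.* Put $\bar\lambda_k=\lambda_k+\delta_k/2$ and $c_k=\prod_{i>k}\bar\lambda_i\in[1,\infty)$. Define

$$V_k(t,\psi)=\Big(\frac{c_k}{\delta_k}\int_{\lambda_k}^{\lambda_k+\delta_k}\max\{\psi(0)^2,\lambda Q_k(t,\psi)\}\,d\lambda\Big)^2,\qquad V=\sum_{k\ge0}(\chi_k-\chi_{k+1})V_k .$$

For $t\ge0$, the weights $\chi_k-\chi_{k+1}$ form a locally finite partition of unity. The $k$th weight vanishes for $t\ge k+1$.

The function $(a,b)\mapsto\int\max\{a,\lambda b\}\,d\lambda$ is $C^1$ away from the origin, because there $a=\lambda b$ holds for at most one $\lambda$. Its square is positively homogeneous of degree two, so it is $C^1$ everywhere. Thus $V$ is continuously differentiable in $(t,\psi)$, and

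$$\psi(0)^4\le V(t,\psi)\le(c_0\bar\lambda_0)^2\|\psi\|^4 .$$

By (10), both entries of the maximum have derivative at most $-2x^2$ along the flow. Hence $\dot V_k\le-4x^4$ for $t\le k+1$. Where $\dot\chi_{k+1}\ne0$ we have $Q_{k+1}=x^2$, so $V_{k+1}=c_k^2x^4\le V_k$. Therefore

$$\dot V=\sum_k(\chi_k-\chi_{k+1})\dot V_k+\sum_k\dot\chi_{k+1}(V_{k+1}-V_k)\le-4x^4 .$$

With the rest of the history fixed, $V$ is nondecreasing in $\psi(0)^2$. So resets of the first and third types do not increase it. At $t=a_{k+1}$ we have $V=V_k$, and the reset leaves $Q_k$ unchanged. For $\lambda\ge\lambda_k$,

$$\max\{I^2,\lambda Q_k\}=\max\{0,\lambda Q_k\}\le\max\{\psi(0)^2,\lambda Q_k\}.$$

Hence $\Delta V\le0$ at every reset.

*The solutions.* Define

$$z(t)=e^{k-t}\quad\text{on }(a_k,k],\qquad z(t)=e^{-t-\delta_{k+1}}\quad\text{on }(k,a_{k+1}].$$

This curve meets $\mathcal M$ exactly at the instants $k$ and $a_{k+1}$, and its jump at $k$ obeys the reset map. By (10), $Q_k(k,z_k)=1$, and then

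$$Q_k(a_{k+1},z_{a_{k+1}})=1-2\int_k^{a_{k+1}}z^2=L_k .$$

So $I(a_{k+1},z_{a_{k+1}})=e^{\delta_{k+1}}=z(a_{k+1}^+)$, and $z$ is a solution from $t_0=5/2$.

The maps $f$ and $I$ are positively homogeneous, and $e^{-j}\mathcal M=\mathcal M$. Hence $e^{-j}z$ is a solution for every integer $j\ge0$. These solutions have arbitrarily small initial conditions, and $e^{-j}z(k)=e^{-j}$ for all $k$. The zero solution is therefore not attractive.

## 5. Conclusions

For Zeno-free reset systems satisfying (A1), a Krasovskii functional gives uniform stability and confines the asymptotic amplitudes of solutions starting near zero to $\Lambda$. For given reset data, it guarantees uniform asymptotic stability exactly when $0$ is isolated in $\Lambda$. Time regularization and strict decrease at resets are two special ways of meeting this condition. For linear reset maps with an arbitrary time-varying delay, Proposition 4.2 gives the exact criterion in terms of the two reset matrices.

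The necessity statements concern classes of systems whose reset set may depend on time and on the history. For a fixed set $\mathcal M$ at which every reset is executed, the sufficient conditions still apply, and Example 4.2 shows that they cannot simply be omitted. We do not claim that they are necessary in that smaller class.
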